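# Disjoint classes that no k prototypes can tell apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classifiers and two-sample tests are built from terms that see an object only through its distances to a few prototypes. We ask whether some fixed number $k$ of prototypes reveals a difference between any two distinct class distributions on a separable metric space. For the Euclidean distance one prototype is enough. An example of Davies shows that in general it is not. We prove that no number is enough. For every $k$, two mutually singular distributions are constructed under which the distances to any $k$ prototypes have exactly the same joint law. All examples fit in one normed space, whose norm is within a factor $1+\varepsilon$ of the Hilbert norm. Consequently, no distance statistic of bounded order identifies all distributions, and convex risk minimisation over sums of bounded-order distance features is not universally consistent.

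## 1 Introduction

Curves, shapes and other structured objects are often available to a learner only through their mutual distances [1]. Procedures for such data are usually assembled from terms of bounded order. A radial basis function uses one prototype, a comparison of two distances uses two [2], and a distance tree of depth $k$ uses $k$ for each decision. Likewise, many two-sample statistics average a function of the distances among a fixed number of observations.

This raises a basic question. *Is there a number $k$ such that any two different probability measures on a separable metric space give different joint laws to the distances from some $k$ prototypes in their support?* Exact equality is what matters here. An arbitrarily small difference can be detected from enough data, and gives a boosting algorithm a direction of descent. A zero difference does neither.

Positive answers are known under additional assumptions. Maa, Pearl and Bartoszyński [3] showed that the laws of the within-class and between-class distances decide whether two distributions are equal, for discrete distributions and for sufficiently regular densities. Betken, Marjanovic and Proksch [4] extended this to volume-regular distances. Pairs of observations also suffice, under a moment condition, in spaces of strong negative type such as Hilbert space [5]. In all these cases one prototype is enough. The ball divergence [6] is built directly on one-prototype laws.

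Without assumptions, Gromov's reconstruction theorem [7] uses distance matrices of all sizes. Its finite-order versions compare measures on two separate spaces, and already fail for finite spaces [8]. Our question is different, because between-class distances are available and discrete distributions are always identified.

The closest earlier result is due to Davies [9]. He constructed two different probability measures on a compact metric space that agree on every ball, and Darst [10] made them mutually singular. This rules out $k=1$. To our knowledge the question has been open for every $k\ge2$. We answer it negatively in two steps.

First, we construct signed weights on a countable graph that have total weight one, are almost entirely positive, and vanish on the common neighbourhood of any $k$ vertices. For $k\ge 2$ no finite graph can do this.

Second, we use one such graph at every scale. This gives a complete separable metric space with two classes that have Bayes error zero and look identical from any $k$ prototypes. We then embed these spaces in an almost Hilbertian normed space.

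The passage from graphs to a metric follows Davies [9]. The idea of telescoping a trace to infinity and bundling the terms in blocks comes from the counterexamples to the approximation problem by Enflo [11], Davie [12] and especially Szankowski [13]. What is added is an induction on $k$, with a bundling that preserves all intersections of order $k$ exactly. The proofs are self-contained.

## 2 Intuition

Regard the difference of the two class distributions as a signed weight. At a single scale the metric is a graph in which balls are neighbourhoods. Each vertex has a loop, since a ball contains its centre. We want a total weight of one that cannot be seen in any intersection of $k$ neighbourhoods.

For $k=1$ a graph of the kind used by Davies does this. Take a clique of $t$ vertices of weight $-1$, attach $t$ leaves of weight $+1$ to each, and add all loops. Every neighbourhood has weight zero. The total weight is $t^2-t$ and the total absolute weight is $t^2+t$, so after normalisation almost all weight is positive.

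For larger $k$ we start with positive weight on a finite set of roots and pass it down binary trees to infinity. Each tree edge has opposite weights at its two ends, and the weights cancel at every node. A graph that works for $k-1$ lets us remove the loops of all vertices but the roots without disturbing the cancellation.

The resulting graph has infinite absolute weight. However, $t$ widely separated vertices without loops can be replaced by a signed combination of their unions, at the cost of only a bounded number of vertices' worth of weight. This makes everything except the roots light. Finally, the loops are restored by substituting the graph recursively into its light part.

## 3 Conditions

A *weighted graph* is a countable set $V$ with a symmetric relation $\sim$ and real weights $w$. Loops are allowed. We write

$$w(A)=\sum_{x\in A}w(x),\qquad \|w\|=\sum_{x\in V}|w(x)|,\qquad N(z_1,\dots,z_j)=\{x:\ x\sim z_i\text{ for all }i\}.$$

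The vertices $z_i$ need not be distinct. A weighted graph is a *null graph of order $k$* if it satisfies the following conditions.

**Condition 3.1** $x\sim x$ for every $x\in V$.

**Condition 3.2** $\sum_x|w(x)|^p<\infty$ for some $0<p<1$. In particular $\|w\|<\infty$.

**Condition 3.3** $w(V)=1$.

**Condition 3.4** $w(N(z_1,\dots,z_j))=0$ for all $1\le j\le k$ and all $z_1,\dots,z_j\in V$.

The exponent in condition 3.2 is needed only to carry the induction.

**Lemma 3.1** In a null graph of order $k$, for $0\le j\le k$, the set of vertices adjacent to none of $z_1,\dots,z_j$ has weight 1.

This is inclusion–exclusion. The first term is 1 by condition 3.3, and all others vanish by condition 3.4.

## 4 The existence of null graphs

Fix $k\ge1$ and suppose that $R$ is a null graph of order $k-1$, with relation $\approx$, weights $e$ and exponent $p$. We will build a null graph of order $k$. The integer $m\ge 1$ below is chosen large at the end. Constants in $O(\cdot)$ do not depend on $m$ or on the level $n$.

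A *position* is a binary word of length at least $m$. For a word $b$, let $b^-$ be $b$ with its last digit removed. Two positions are *close* if they are equal or are of the form $b,b^-$.

**Definition 4.1** The weighted graph $H$, with weights $w_H$, has two kinds of vertices.

- Each word $b$ of length $m$ is a *root*, with position $b$ and weight $2^{-m}$.
- For each word $b$ of length $n>m$, each $s\in\{+1,-1\}$ and each $r\in R$, there is a vertex $(b,s,r)$ of *level* $n$ and weight $s\,2^{-n}e(r)$. Its position is $b$ if $s=+1$, and $b^-$ if $s=-1$.

Two vertices are adjacent iff their positions are close, with one exception: vertices $(b,s,r)$ and $(b,s',r')$ with the same word $b$ are adjacent iff $r\not\approx r'$.

By condition 3.1 for $R$, the roots are exactly the vertices with loops. The total absolute weight of $H$ is infinite, but that of each neighbourhood is finite. The common neighbourhoods already cancel.

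**Lemma 4.1** $H$ satisfies condition 3.4 for $k$.

Proof: Take $z_1,\dots,z_j$ with $1\le j\le k$. Let $P$ be the finite set of positions that are close to the positions of all the $z_i$.

Fix a word $b$ with $|b|>m$. Let $J$ be the set of $i$ for which $z_i$ has the form $(b,s_i,r_i)$. The vertices $(b,\cdot,\cdot)$ in $N(z_1,\dots,z_j)$ have total weight

$$2^{-|b|}\,\bigl(1_P(b)-1_P(b^-)\bigr)\; e\bigl(\{r:\ r\not\approx r_i\text{ for all }i\in J\}\bigr).$$

If $|J|\le k-1$, the last factor is 1 by lemma 3.1. If $|J|=k$, every $z_i$ has position $b$ or $b^-$. Then both $b$ and $b^-$ lie in $P$, and the middle factor is zero. In either case the last factor can be omitted. Hence

$$w_H(N(z_1,\dots,z_j))=\sum_{|b|=m}2^{-m}1_P(b)+\sum_{|b|>m}2^{-|b|}\bigl(1_P(b)-1_P(b^-)\bigr).$$

Each $c\in P$ contributes $2^{-|c|}-2\cdot2^{-|c|-1}=0$. q.e.d.

Next we collect the vertices into blocks that hardly interact. Put

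$$t_n=\lceil 2^{n/8}\rceil,\qquad R_n=\{r\in R:\ |e(r)|\ge2^{-n/8}\}.$$

The sets $R_n$ increase with $n$, and $|R_n|\le\|e\|2^{n/8}$. The *group* $(n,s,r)$ consists of the $2^n$ vertices $(b,s,r)$ with $|b|=n$. Its members all have the same weight.

**Lemma 4.2** The vertices of $H$ can be partitioned into blocks with the following properties.

1. Each block is a singleton or consists of $t_n$ vertices of one group $(n,s,r)$ with $r\in R_n$.
2. Each group $(n,s,r)$ with $r\in R_n$ contains $O(2^{3n/8})$ singletons.
3. Two different blocks are joined by at most one edge. The only edges inside blocks are the loops of the roots.

Proof: Start with the partition into singletons, which has property 3. Treat the groups with $r\in R_n$ one at a time, in order of increasing $n$. There are finitely many for each $n$.

Say that two vertices of the current group *conflict* if they are adjacent or have neighbours in the same current block. Merging $t_n$ pairwise non-conflicting singletons preserves property 3. Indeed, the new block has no internal edge. At most one of its members has a neighbour in any other given block, and that member had at most one edge to that block.

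We bound the number of vertices that conflict with a given $x$. Each position is close to at most four positions. It holds at most three vertices with a given last coordinate, and at most two of a given group. So every vertex has at most 12 neighbours with a given last coordinate. There are two kinds of conflict.

- If $x'$ equals $x$, is adjacent to $x$, or shares a neighbour with $x$, then its position is reached from that of $x$ in two steps of closeness. This leaves at most 16 positions, and so at most 32 vertices of the group.
- Every other conflict passes through a non-singleton block. Such a block has at most $t_n$ members, all with last coordinate in $R_n$. So $x$ has neighbours in at most $12|R_n|$ such blocks, and each of them has at most $12t_n$ neighbours in the group.

Thus choosing $x$ excludes at most $D_n=32+144\,t_n|R_n|$ vertices, including $x$ itself. A new block can be chosen greedily as long as $t_nD_n$ singletons remain in the group. Since $t_nD_n=O(2^{3n/8})$, this gives property 2. Any two blocks are final after finitely many steps, so property 3 holds for the final partition. q.e.d.

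The members of a block can be imitated by its subsets, at a cost that does not depend on the size of the block.

**Lemma 4.3** There is a constant $C=C(k)$ with the following property. For every set $X$ of $t$ elements there is a real function $c_X$ on its non-empty subsets such that, for $J\subseteq X$,

$$\sum_{S\supseteq J}c_X(S)=\begin{cases}1,&|J|=1,\\0,&2\le|J|\le k.\end{cases}\tag{1}$$

Moreover $\sum_S|c_X(S)|\le C$, and $c_X$ has at most $(t+1)^k$ non-zero values.

Proof: Choose $a_1,\dots,a_k$ such that $\sum_i a_i(i/k)^j$ is 1 for $j=1$ and 0 for $2\le j\le k$. This is an invertible Vandermonde system. Let $P_i$ be the law of a random subset of $X$ that contains each element independently with probability $i/k$. Then $\sum_i a_iP_i$ solves (1), with absolute sum at most $C=\sum_i|a_i|$.

Among the solutions of (1) with least absolute sum, take one with smallest support. There are at most $(t+1)^k$ equations. If the support were larger, it would carry a non-zero solution $v$ of the homogeneous system. The absolute sum of $c_X+\lambda v$ is affine in $\lambda$ until a coordinate vanishes, and so it is constant there by minimality. Moving $\lambda$ until a coordinate vanishes would reduce the support, a contradiction. q.e.d.

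**Definition 4.2** The vertices of the weighted graph $G$ are the subsets $S$ of blocks $X$ with $c_X(S)\neq0$. The weight of $S$ is $w_G(S)=w_Xc_X(S)$, where $w_X$ is the common weight in $H$ of the members of $X$. Two sets are adjacent iff a member of one is adjacent in $H$ to a member of the other.

For a singleton block, (1) gives $c_X(X)=1$, so its weight is unchanged. By property 3, the roots are again exactly the vertices with loops. The bundling preserves the cancellation.

**Lemma 4.4** $G$ satisfies condition 3.4 for $k$.

Proof: Take vertices $T_1,\dots,T_j$ of $G$ with $1\le j\le k$, and put $A_i=\bigcup_{y\in T_i}N_H(y)$. By property 3, each of these unions is disjoint, and each $A_i$ meets each block in at most one vertex.

Fix a block $X$. If some $A_i$ misses $X$, no subset of $X$ is adjacent to all the $T_i$. Otherwise write $A_i\cap X=\{x_i\}$. Then $S\subseteq X$ is adjacent to all the $T_i$ iff $S\supseteq\{x_1,\dots,x_j\}$. By (1), these sets have total weight $w_X$ if $x_1=\dots=x_j$, and zero otherwise.

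In all cases the contribution of $X$ is $w_H(X\cap A_1\cap\dots\cap A_j)$. Summing over the blocks gives

$$w_G(N_G(T_1,\dots,T_j))=w_H(A_1\cap\dots\cap A_j)=\sum_{y_1\in T_1,\dots,y_j\in T_j}w_H(N_H(y_1,\dots,y_j)).$$

The sums converge absolutely, because only finitely many levels are involved. Every term on the right is zero by lemma 4.1. q.e.d.

The bundling also makes everything but the roots light.

**Lemma 4.5** There is a $q\in(p,1)$ such that the sum of $|w_G(S)|^q$ over the non-roots tends to zero as $m\to\infty$.

Proof: Let $p<q<1$, so that $\sum_r|e(r)|^q<\infty$. Level $n$ contributes three kinds of terms.

- A group has at most $2^n/t_n$ blocks of size $t_n$. For each of them, Hölder's inequality gives $\sum_S|c_X(S)|^q\le C^q(t_n+1)^{k(1-q)}$. Multiplying by $(2^{-n}|e(r)|)^q$ and summing over $s$ and $r$ gives
$$O\bigl(2^{-n/8+(1-q)(1+k/8)n}\bigr).$$
- The singletons with $r\in R_n$ contribute $O(2^{3n/8-qn})$, by property 2.
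- The singletons with $r\notin R_n$ contribute at most
$$2\cdot2^{(1-q)n}\sum_{r\notin R_n}|e(r)|^q\le2\cdot2^{(1-q)n-(q-p)n/8}\sum_r|e(r)|^p.$$

For $q$ sufficiently close to 1, all three bounds decay geometrically in $n$. Their sum over $n>m$ therefore tends to zero. q.e.d.

It remains to restore the loops. This gives the main combinatorial result.

**Theorem 4.1** For every $k\ge0$ and $\eta>0$ there is a null graph of order $k$ with $\|w\|\le1+\eta$.

Proof: For $k=0$ take one vertex with a loop and weight 1. For $k\ge1$ construct $G$ from a null graph of order $k-1$.

Add to $G$ one isolated vertex without a loop, with its weight chosen so that the set $U$ of all non-roots has total weight zero. This preserves condition 3.4. Fix $0<\gamma<1$ with $1/(1-\gamma)\le1+\eta$. By lemma 4.5 the added weight tends to zero as $m\to\infty$, and for large $m$

$$\sum_{u\in U}|w_G(u)|\le\sum_{u\in U}|w_G(u)|^q\le\gamma.$$

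Let $V$ consist of the strings $u_1\cdots u_lv$, where $l\ge0$, the $u_i$ lie in $U$, and $v$ is a root. The weight of a string is the product of the weights of its letters. No string is a proper prefix of another. Two strings are adjacent iff they are equal or their letters at the first place of difference are adjacent in $G$.

Condition 3.1 holds by definition. The roots have positive weights with sum 1, and $w_G(U)=0$. Summing over $l$ gives

$$w(V)=1,\qquad\|w\|\le\frac1{1-\gamma},\qquad\sum_{x\in V}|w(x)|^q\le\frac{2^{m(1-q)}}{1-\gamma}.$$

This proves conditions 3.2 and 3.3 and the bound on $\|w\|$.

We prove condition 3.4 by induction on the greatest length of the strings $z_1,\dots,z_j$. Let $a_1,\dots,a_j$ be their first letters. For a vertex $a$ of $G$, consider the strings in $N(z_1,\dots,z_j)$ that begin with $a$. We claim that their total weight is $w_G(a)$ if $a\in N_G(a_1,\dots,a_j)$, and zero otherwise.

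- If $a$ is a root, the only string that begins with $a$ is $a$ itself. The claim holds because $a$ has a loop in $G$.
- If $a\in U$ differs from all the $a_i$, then all strings that begin with $a$ are included when $a\in N_G(a_1,\dots,a_j)$, and none otherwise. Together they weigh $w_G(a)w(V)=w_G(a)$.
- If $a\in U$ equals some $a_i$, then $a\notin N_G(a_1,\dots,a_j)$, since $a$ has no loop. Either no string is included, or the included strings are $a$ followed by a common neighbour of the tails of those $z_i$ that begin with $a$. These tails are shorter, so the weight is zero by induction.

Summing over $a$ gives $w_G(N_G(a_1,\dots,a_j))$, which is zero by lemma 4.4. q.e.d.

## 5 Remarks

For $k\ge2$ a null graph must be infinite. Let $A$ be its adjacency matrix and $W$ the diagonal matrix of its weights. Condition 3.4 gives $AWA=0$, so $(WA)^2=0$. Conditions 3.1 and 3.3 give $\operatorname{tr}(WA)=1$. A finite matrix with square zero has trace zero. Hence no other choice of finite graphs can extend Davies's construction to two prototypes.

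The same computation explains the link with the approximation problem. By a theorem of Grothendieck, there is a Banach space without the approximation property iff there is an infinite matrix $B$ whose rows tend to zero and for which

$$\sum_i\max_j|B_{ij}|<\infty,\qquad B^2=0,\qquad\operatorname{tr}B\neq0,$$

see [14, Section 1.e]. Enumerate a null graph of order 2 and choose $1\le\lambda_i\to\infty$ with $\sum_i\lambda_i|w_i|<\infty$. Then $B_{ij}=\lambda_iw_iA_{ij}/\lambda_j$ is such a matrix. So the case $k=2$ of theorem 4.1 already implies Enflo's theorem [11].

## 6 The metric and the two classes

We now place a null graph at every scale.

**Theorem 6.1** For every $k\ge1$ and $0<\varepsilon\le1$ there are a complete separable metric space $(M,d)$ of diameter 1 and Borel probability measures $\mu_+,\mu_-$ on it, whose mixture has support $M$, with the following properties.

1. The measures $\mu_+$ and $\mu_-$ are mutually singular.
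2. $M$ is the union of two sets $M_+$ and $M_-$ at distance 1 from each other, with $\mu_+(M_+)\ge1-\varepsilon$ and $\mu_-(M_-)\ge1-\varepsilon$.
3. For all $z_1,\dots,z_k\in M$, the vector $(d(x,z_1),\dots,d(x,z_k))$ has the same law under $\mu_+$ and $\mu_-$.

Proof: For $n\ge1$ let $(V_n,w_n)$ be a null graph of order $k$ with $\|w_n\|\le1+\varepsilon2^{-n}$. Delete its vertices of weight zero, which preserves all conditions. Let $V_0=\{+1,-1\}$, with $w_0(\pm1)=\pm1$ and all pairs adjacent, including loops. Then $V_0$ also satisfies conditions 3.1 and 3.4.

*The metric.* Put $M=\prod_{n\ge0}V_n$ and $\theta=1/(1+\varepsilon)\ge1/2$. If $x$ and $y$ first differ in coordinate $n$, define

$$u(x,y)=\theta^n,\qquad d(x,y)=\begin{cases}\theta^n,&x_n\sim y_n,\\ \theta^{n-1},&\text{otherwise.}\end{cases}$$

Both functions are zero for $x=y$.

To check the triangle inequality, take a third point $z$. If $z$ agrees with $x$ in coordinates $0,\dots,n$, then $d(z,y)=d(x,y)$. The same argument applies with $x$ and $y$ exchanged. Otherwise

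$$d(x,z)+d(z,y)\ge2\theta^n\ge\theta^{n-1}\ge d(x,y).$$

The ultrametric $u$ is complete and separable, and $u\le d\le u/\theta$. So $d$ is complete and separable too. Its diameter is 1. By condition 3.1, its balls are

$$\{x:\ d(x,z)\le\theta^n\}=\{x:\ x_i=z_i\text{ for }i<n,\ \ x_n\sim z_n\},\qquad n\ge0.\tag{2}$$

*The classes.* Let $\pi$ be the product of the probability measures $|w_n|/\|w_n\|$. It has support $M$. For $n\ge1$,

$$\pi\bigl(w_n(x_n)<0\bigr)\le\frac{\|w_n\|-1}2\le\varepsilon2^{-n-1}.$$

By the Borel–Cantelli lemma, the label

$$g(x)=\prod_{n\ge0}\operatorname{sign}w_n(x_n)$$

is defined $\pi$-almost everywhere. Its first factor is a fair sign independent of the others, so $\pi(g=1)=1/2$. Let $\mu_\pm$ be $\pi$ conditioned on $g=\pm1$. This gives property 1.

The sets $M_\pm=\{x:\ x_0=\pm1\}$ are at distance 1. Moreover $\mu_+(M_-)=\mu_-(M_+)=\pi(g\neq x_0)\le\varepsilon$. This gives property 2.

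*The prototypes.* Consider an intersection $K$ of $k$ balls with radii $\theta^{n_1},\dots,\theta^{n_k}$, and let $n=\max_i n_i$. By (2), $K$ is a product set. Its $n$-th factor $K_n$ is the common neighbourhood of between 1 and $k$ vertices of $V_n$, so $w_n(K_n)=0$.

The coordinates are independent under $\pi$. Hence

$$\mu_+(K)-\mu_-(K)=2\int_Kg\,d\pi$$

contains the factor $w_n(K_n)/\|w_n\|$ and is zero. All non-zero distances are powers of $\theta$, and radius zero follows by a decreasing limit. So the two joint distribution functions in property 3 agree. q.e.d.

The examples can be placed arbitrarily near to Hilbert space, where one prototype would be enough.

**Theorem 6.2** For every $0<\varepsilon\le1$ there is a norm $\|\cdot\|_*$ on $\ell_2$ with

$$|v|\le\|v\|_*\le(1+\varepsilon)|v|,$$

where $|\cdot|$ is the Hilbert norm, such that $(\ell_2,\|\cdot\|_*)$ contains isometric copies of the spaces of theorem 6.1 for all $k$.

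Proof: Take the disjoint union of these spaces. Record $k$ as part of coordinate 0, and put $d=u=1$ between different spaces. Let $x|i$ denote the prefix $(x_0,\dots,x_i)$. Index an orthonormal basis $(f_\alpha)$ of $\ell_2$ by the countably many prefixes, and set

$$\Phi(x)=\sum_{i\ge0}\beta_if_{x|i},\qquad\beta_i^2=\tfrac12(1-\theta^2)\theta^{2i}.$$

Write $\Delta_{xy}=\Phi(x)-\Phi(y)$. Since $\sum_{i\ge n}\beta_i^2=\theta^{2n}/2$, we have $|\Delta_{xy}|=u(x,y)$. Define

$$\|v\|_*=\max\Bigl\{|v|,\ \sup_{x\neq y}\frac{d(x,y)}{u(x,y)^2}\,|\langle v,\Delta_{xy}\rangle|\Bigr\}.$$

This is a norm, and it lies between $|v|$ and $|v|/\theta$.

Take $v=\Delta_{x'y'}$ with $x'\neq y'$. The pair $(x',y')$ gives the value $d(x',y')$ in the supremum, and $|v|\le d(x',y')$. We must show that no pair $(x,y)$ gives more. Let $n$ and $n'$ be the first coordinates in which the two pairs differ.

Suppose that $\{x|i,y|i\}=\{x'|i,y'|i\}$ for some $i\ge\max(n,n')$. Then the two pairs have the same values of $u$ and of $d$, and the Cauchy–Schwarz inequality gives the bound.

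Otherwise the inner product of $f_{x|i}-f_{y|i}$ and $f_{x'|i}-f_{y'|i}$ is at most 1 in absolute value for every $i$, and is zero for $i<\max(n,n')$. Therefore

$$|\langle\Delta_{x'y'},\Delta_{xy}\rangle|\le\tfrac12\theta^{2\max(n,n')}\le\tfrac12u(x,y)\,u(x',y').$$

The pair $(x,y)$ then gives at most $u(x',y')/(2\theta)\le d(x',y')$. q.e.d.

## 7 The decision functions

Let the label $Y$ be a fair sign, and let the object $\xi$ have law $\mu_Y$, with $\mu_\pm$ as in theorem 6.1. The Bayes error is zero, because $g(\xi)=Y$ almost surely.

Let $\mathcal F_k$ be the linear span of all bounded functions of the form $\varphi(d(x,z_1),\dots,d(x,z_k))$ with $z_i\in M$. Different terms may use different prototypes, so the total number of prototypes is not restricted.

**Theorem 7.1** This classification problem has the following properties.

1. Every classifier that sees the test object only through its distances to at most $k$ prototypes in $M$ has error exactly $1/2$. The prototypes may be chosen adaptively and may depend on a training set of any size.
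2. For every convex loss $L:\mathbb R\to\mathbb R$ and every $f\in\mathcal F_k$,
$$\mathbb E\,L(Yf(\xi))\ge L(0).$$
The infimum of this risk over all bounded measurable $f$ is $\inf L$.
3. The distance matrix of $k+1$ independent labelled objects is independent of their labels.

Proof: For 1, condition on the training set and on any internal randomness. Distances take countably many values, so the classifier has countably many possible sequences of queries and answers. Each sequence is an event

$$\{d(\xi,z_1)=r_1,\dots,d(\xi,z_j)=r_j\},\qquad j\le k.$$

By theorem 6.1 this event has the same probability in both classes. So the output is independent of $Y$.

For 2, every $f\in\mathcal F_k$ has the same mean in both classes. Hence $\mathbb E\,Yf(\xi)=0$, and Jensen's inequality gives the bound. On the other hand, $f=ag$ has risk $L(a)$ for every real $a$.

For 3, fix the labels and condition on all objects but one. The law of the remaining row of the matrix does not depend on the label of the remaining object. So the labels can be changed one at a time without changing the law of the matrix. q.e.d.

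## 8 Discussion

The question of section 1 has a negative answer for every $k$. By the Banach–Mazur theorem, the examples also occur among continuous curves compared in the supremum distance. Every two-sample statistic that averages a bounded function of $k+1$ objects' distances and labels has the same expectation as under the null hypothesis.

The span $\mathcal F_k$ contains the radial basis expansions centred on data, the polynomials of degree at most $k$ in the distances to any number of prototypes, and the sums of distance trees of depth $k$. For the hinge, logistic, exponential and squared losses, none of these improves on the zero function, although the optimal risk is zero. This is a statement about convex risks, and not about the signs of such sums. Prototype rules that compare a growing number of distances can be universally consistent [15].

The result cannot be strengthened in the following three directions.

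- The pair of measures has to depend on $k$. Finite intersections of balls centred in the support form a $\pi$-system that generates its Borel sets. So any two different measures are separated by some finite number of prototypes.
- In theorem 6.2 the prototypes have to be restricted, as they are when they are drawn from the data. Measures on a separable Banach space are determined by the balls with arbitrary centres [16].
- The family of balls has to be combinatorially rich. Suppose that any $k+1$ balls leave one of their $2^{k+1}$ Boolean cells empty. Expanding the indicator of that cell expresses their intersection linearly through intersections of fewer balls. By induction, $k$ prototypes then suffice.

Our spaces are bounded, complete and separable but, unlike Davies's example for $k=1$, they are not compact. We do not know whether compact examples exist for $k\ge2$.
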